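# SYNCHRONIZED VARIATIONAL SETS AND SENSITIVITY ANALYSIS OF SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact formula for the variational set of type 2 of the solution map of a parametric weak set-valued equilibrium problem. The decision space is finite dimensional, the bifunction has nonempty values, and the feasible map is closed and locally bounded at the reference parameter. We first prove the formula under a relaxed error bound. This covers the setting of a theorem of Wang, Lv, Fan, Yao, and Zhai, whose hypotheses turn out to force finite feasible sets. Then, for convex submonotone problems, we prove it without any error bound or differentiability in the decision variables, under a strictness condition that is automatic when the parameter includes all linear perturbations. Finally, for a class of differentiable problems with a polyhedral tangent cone, we show that strictness is necessary and sufficient for the formula to hold for all problems with given first-order data.

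**Keywords.** Parametric equilibrium problems; Robinson regularity; Sensitivity analysis; Variational sets.

## 1. Introduction

Sensitivity analysis describes how the solutions of a problem move when its data are perturbed. Since solution maps are usually set-valued, the description relies on generalized derivatives. Khanh and Tuan [1] introduced variational sets, which collect the directions in which the values of a map can move, whatever the speed of the parameter. Their calculus was developed in [2] and applied to vector optimization in [3].

For vector equilibrium problems, Li and Li [4] studied the contingent derivative of the solution map, and Deng and Zhao [5] studied its S-derivative. Anh used variational sets of type 1 in [6] and second-order contingent derivatives in [7]. The result closest to ours is due to Wang, Lv, Fan, Yao, and Zhai [8, Theorem 5.1]. They computed the variational set of type 2 of the solution map under directional Robinson regularity (cf. [9]), together with domination, ordering, and differentiability assumptions. Error bounds also underlie the inner approximation of Uderzo [10] for strong equilibria, the tangent cone formula of Han [11], and the second-order formula of Bao and Cao [12] in vector optimization.

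For bifunctions with nonempty values, we show that one hypothesis of [8, Theorem 5.1] forces the feasible sets to be finite. Without it, the formula of [8] fails even for a linear problem on an interval. We replace it by a formula in which the limits of the bifunction and of the feasible map are taken along the same sequence. Our main result, Theorem 4.1, proves this formula in two cases.

- The first case is elementary and needs only a relaxed error bound. It applies whenever [8, Theorem 5.1] does.
- The second case is the main contribution and needs no error bound. It assumes convexity, submonotonicity, and the density of what we call strict directions. These assumptions do not occur in [8], and we show that none of them can be omitted. The density is automatic if all linear perturbations are allowed.

The second case rests on the fact that a variational set does not rescale the parameter. An error $o(r)$ can therefore be removed by moving the point by $o(r)$ and the parameter by $o(1)$. This kind of exchange goes back to Brøndsted and Rockafellar [13]. For a linearly perturbed scalar variational inequality on a fixed convex set, the type 1 part of our formula is the critical cone. That special case follows from Gfrerer's description of directional normals to convex sets [14]; see also Drusvyatskiy and Lewis [15]. We treat nonsmooth set-valued bifunctions, moving feasible sets, and incomplete families of perturbations, using the scalarizing functional as an additional parameter. Strictness is related to the ample parameterizations of [16] and to the injectivity condition used in [17].

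Section 2 contains the preliminaries and examines the hypotheses of [8]. Section 3 introduces synchronized variational sets. The main theorem is proved in Section 4. Section 5 gives explicit formulas and a sharpness result for differentiable problems, and Section 6 concludes.

## 2. Preliminaries

Let $X\neq\{0\}$ be a Euclidean space, and let $Y$ and $Z$ be normed spaces. Closed unit balls are denoted by $B_X$ and $B_Y$. We write $\operatorname{cone}Q:=\{tq\mid t\ge0,\ q\in Q\}$, and $T(Q,x):=\operatorname{cl\,cone}(Q-x)$ for a convex set $Q$ and $x\in Q$.

Let $C\subsetneq Y$ be a closed convex cone with nonempty interior and dual cone $C^*$. Fix $e$ with $e+B_Y\subseteq C$, and put
$$\Lambda:=\{\lambda\in C^*\mid \lambda(e)=1\}.$$
This set is nonempty, convex, and weak* compact. Its elements have norm at most $1$ and are negative on $-\operatorname{int}C$.

A set-valued map $H$ is *$C$-convex* on a convex set if
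$$tH(y_1)+(1-t)H(y_2)\subseteq H(ty_1+(1-t)y_2)+C$$
for all $y_1,y_2$ in that set and $t\in(0,1)$.

Let $F:X\times X\times Z\to2^Y$ have nonempty values, and let $K:Z\to2^X$. The solution map of the parametric weak set-valued equilibrium problem is
$$S(w):=\{x\in K(w)\mid F(x,y,w)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in K(w)\}.$$
Throughout, we fix $x_0\in S(w_0)$ and assume the following condition, which is weaker than compactness of $\operatorname{gr}K$.

**(K)** Every sequence $y_n\in K(w_n)$ with $w_n\to w_0$ has a cluster point in $K(w_0)$.

**Definition 2.1.** [1, 8] The first-order variational sets of types 2 and 1 of a set-valued map $H$ at $(w_0,y_0)\in\operatorname{gr}H$ are
$$\overline W(H,(w_0,y_0)):=\{u\mid\exists r_n>0,\ \exists(w_n,u_n)\to(w_0,u),\ y_0+r_nu_n\in H(w_n)\},$$
$$V(H,(w_0,y_0)):=\{u\mid\exists r_n\to0^+,\ \exists(w_n,u_n)\to(w_0,u),\ y_0+r_nu_n\in H(w_n)\}.$$

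Both sets are closed, by a diagonal argument. We abbreviate the variational sets of $S$ at $(w_0,x_0)$ to $\overline W(S)$ and $V(S)$. We denote by $S_0$ the set of limits of sequences $x_n\in S(w_n)$ with $w_n\to w_0$.

**Lemma 2.1.** (Fan–Browder [18]) *Let $D\subseteq X$ be nonempty, compact, and convex. Let $N:D\to2^D$ have convex values, and let $\{h\in D\mid k\in N(h)\}$ be open in $D$ for each $k\in D$. If $h\notin N(h)$ for all $h$, then $N(\hat h)=\emptyset$ for some $\hat h\in D$.*

**Lemma 2.2.** *Let $Q\subseteq Y$ be convex with $Q+C\subseteq Q$, and let $t\in\mathbb R$ satisfy $te\notin Q$. Then some $\lambda\in\Lambda$ satisfies $\lambda\ge t$ on $Q$.*

*Proof.* We may assume $Q\ne\emptyset$. Since $Q$ misses the open convex set $te-\operatorname{int}C$, there is $\lambda\in Y^*\setminus\{0\}$ with $\lambda(z)\ge\lambda(te-c)$ for all $z\in Q$ and $c\in C$. Hence $\lambda\in C^*$ and $\lambda(e)>0$. Normalize $\lambda$ and take $c=0$. □

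**Proposition 2.1.** *One has*
$$\overline W(S)=\operatorname{cone}(S_0-x_0)\cup V(S).\tag{2.1}$$
*If $K$ is lower semicontinuous at $w_0$ and $F+C$ is lower semicontinuous at each $(x,y,w_0)$ with $x,y\in K(w_0)$, then $S_0=S(w_0)$.*

*Proof.* The inclusion $\supseteq$ follows from the definitions. Conversely, let $x_n=x_0+r_nu_n\in S(w_n)$ with $(w_n,u_n)\to(w_0,u)$. By (K), we may assume that $x_n\to x\in S_0$ and $r_n\to r\in[0,\infty]$. If $r=0$, then $u\in V(S)$. If $0<r<\infty$, then $u=(x-x_0)/r$. If $r=\infty$, then $u=0$. This proves (2.1).

Now let $x_n\in S(w_n)$ and $(w_n,x_n)\to(w_0,x)$. Then $x\in K(w_0)$. Suppose that $F(x,y,w_0)$ meets $-\operatorname{int}C$ for some $y\in K(w_0)$, and choose $y_n\in K(w_n)$ with $y_n\to y$. For large $n$, the set $F(x_n,y_n,w_n)+C$ meets $-\operatorname{int}C$, and hence so does $F(x_n,y_n,w_n)$. This contradicts $x_n\in S(w_n)$. □

The conclusion of [8, Theorem 5.1] is
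$$\overline W(S)=\{u\in\overline W(K,(w_0,x_0))\mid W_F(u,y_0,k)\cap(-\operatorname{int}C)=\emptyset,\ \forall y_0\in K(w_0),\ \forall k\in\overline W(K,(w_0,y_0))\}.\tag{2.2}$$
Here $W_F(u,y_0,k)$ consists of the limits of points of $r_n^{-1}F(x_0+r_nu_n,y_0+r_nk_n,w_n)$, where $r_n>0$ and $(u_n,k_n,w_n)\to(u,k,w_0)$. The hypotheses of that theorem include compactness of $\operatorname{gr}K$ and condition (5.5) of [8]. Since $F$ has nonempty values, the latter reads
$$V(K,(w_0,y_0))=\{0\},\quad\forall y_0\in K(w_0).\tag{2.3}$$

**Proposition 2.2.** *If (2.3) holds, then $K(w_0)$ is finite and $K(w)\subseteq K(w_0)$ for all $w$ near $w_0$.*

*Proof.* If either assertion fails, (K) gives $w_n\to w_0$ and $y_n\in K(w_n)$ with $y_n\to y_0\in K(w_0)$ and $y_n\ne y_0$. Any cluster point of $(y_n-y_0)/\|y_n-y_0\|$ is a unit vector in $V(K,(w_0,y_0))$, contrary to (2.3). □

The next example shows that (2.2) must be changed when the feasible sets are infinite.

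**Example 2.1.** Let $X=Y=Z=\mathbb R$, $C=\mathbb R_+$, $F(x,y,w)=\{y-x\}$, and $(w_0,x_0)=(0,0)$. Let $K(w)=[w,1]$ for $|w|\le1$ and $K(w)=\emptyset$ otherwise. Then $S(w)=\{w\}$ for $|w|\le 1$, so $\overline W(S)=\mathbb R$. However, $\overline W(K,(0,0))=\mathbb R$ and $W_F(u,0,k)=\{k-u\}$. Thus the right-hand side of (2.2) is empty.

## 3. Synchronized Variational Sets

In Example 2.1, the directions $u$ and $k$ come from unrelated sequences of parameters. We therefore take all limits along one sequence.

**Definition 3.1.** A sequence $\sigma=(r_n,w_n,u_n)$ is *admissible for* $u\in X$ if $r_n\to0^+$, $(w_n,u_n)\to(w_0,u)$, and $x_n:=x_0+r_nu_n\in K(w_n)$. For such a sequence, put
$$\Gamma_n(h):=\begin{cases}r_n^{-1}F(x_n,x_n+r_nh,w_n)+C,&\text{if }x_n+r_nh\in K(w_n),\\ \emptyset,&\text{otherwise.}\end{cases}$$
The *synchronized variational sets* along $\sigma$ are
$$W_\sigma(y):=\{z\mid\exists n_j\to\infty,\ \exists h_j\in X,\ \exists z_j\in\Gamma_{n_j}(h_j),\ x_{n_j}+r_{n_j}h_j\to y,\ z_j\to z\},$$
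$$V_\sigma(h):=\{z\mid\exists n_j\to\infty,\ \exists h_j\to h,\ \exists z_j\in\Gamma_{n_j}(h_j),\ z_j\to z\}.$$

The counterparts of the right-hand side of (2.2) are
$$E:=\{u\mid\exists\sigma\text{ admissible for }u,\ W_\sigma(y)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in K(w_0)\},$$
$$E_{\rm loc}:=\{u\mid\exists\sigma\text{ admissible for }u,\ V_\sigma(h)\cap(-\operatorname{int}C)=\emptyset,\ \forall h\in X\}.$$
The set $E_{\rm loc}$ involves only first-order difference quotients of the data near $(x_0,x_0,w_0)$. Passing to a subsequence of $\sigma$ can only shrink $W_\sigma$ and $V_\sigma$.

**Proposition 3.1.** $V(S)\subseteq E\subseteq E_{\rm loc}$.

*Proof.* If $x_n\in S(w_n)$, then every $\Gamma_n(h)$ misses the open set $-\operatorname{int}C$, and hence so does every $W_\sigma(y)$. The second inclusion follows from $V_\sigma(h)\subseteq W_\sigma(x_0)$. □

For $x\in K(w)$, define the gap
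$$g(w,x):=\sup\big(\{0\}\cup\{t>0\mid -te\in F(x,y,w)+C\text{ for some }y\in K(w)\}\big).$$
It vanishes exactly when $x\in S(w)$. For $U\subseteq Z$, write $S(U):=\bigcup_{w\in U}S(w)$.

**Definition 3.2.** The *relaxed error bound* holds if, for each neighborhood $U$ of $w_0$, there are $\mu,\gamma>0$ such that
$$d(x,S(U))\le\mu g(w,x)$$
whenever $x\in K(w)$ and $\|w-w_0\|+\|x-x_0\|+g(w,x)<\gamma$.

Robinson regularity of the inequality $g\le0$ along $K$ is the stronger estimate with $S(w)$ in place of $S(U)$. It holds in Example 2.1.

**Proposition 3.2.** *The relaxed error bound implies $V(S)=E$.*

*Proof.* Let $u\in E$, with a corresponding sequence $\sigma$. We claim that $g(w_n,x_n)=o(r_n)$. Otherwise there is $t>0$ such that, along a subsequence,
$$-te\in r_n^{-1}F(x_n,y_n,w_n)+C\quad\text{for some }y_n\in K(w_n).$$
By (K), $-te\in W_\sigma(y)$ for some $y\in K(w_0)$, a contradiction.

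Let $U_j$ be the ball of radius $1/j$ about $w_0$. For each $j$, the claim gives $d(x_n,S(U_j))=o(r_n)$. Choose $n_j\ge j$ and $x_j'\in S(U_j)$ with $\|x_j'-x_{n_j}\|\le r_{n_j}/j$. Then $(x'_j-x_0)/r_{n_j}\to u$, so $u\in V(S)$. Proposition 3.1 gives the reverse inclusion. □

## 4. Sensitivity Analysis

We now dispense with the error bound. Write $Z=Z_1\times P$, where $P$ is a Euclidean space, and write $w=(v,p)$ and $w_0=(v_0,0)$. We assume that $K(w)=K(v)$ does not depend on $p$. This is no restriction, since $P=\{0\}$ is allowed. Consider the following conditions, the first two for all $(v,p)$ near $w_0$.

**(H1)** $K(v)$ is closed and convex. For $x\in K(v)$, one has $0\in F(x,x,w)\subseteq C$, and $F(x,\cdot,w)$ is $C$-convex on $K(v)$.

**(H2)** For $y\in K(v)$, the map $(x,p)\mapsto F(x,y,v,p)+C$, with $x$ ranging over $K(v)$, is lower semicontinuous.

**(H3)** There is a bilinear map $B:P\times X\to Y$ with the following property. For each $\eta>0$ and all sufficiently small $\rho>0$, there is $\delta>0$ such that
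$$B(p,y-x)+\eta\rho\|y-x\|e\in F(x,y,v,p)+F(y,x,v,q)+C\tag{4.1}$$
whenever $\|p\|\le\rho$, $\|q\|\le\delta$, $\|v-v_0\|\le\delta$, and $x,y\in K(v)\cap(x_0+\delta B_X)$.

Adapting a notion of Spingarn [19], we call $F_0:X\times X\times Z_1\to2^Y$ *submonotone* if, for each $\varepsilon>0$,
$$\varepsilon\|y-x\|e\in F_0(x,y,v)+F_0(y,x,v)+C\tag{4.2}$$
for all $v$ near $v_0$ and all $x,y\in K(v)$ near $x_0$. This includes monotone bifunctions, such as $\phi(y,v)-\phi(x,v)$. It also includes the bifunctions of variational inequalities with continuous operators, and sums of the two kinds. For $P=\{0\}$, condition (H3) is exactly submonotonicity. In general, $B$ records the first-order effect of $p$.

**Definition 4.1.** Let $\sigma$ be admissible. A *multiplier* of $\sigma$ is a weak* cluster point of a sequence $\lambda_n\in\Lambda$ such that, for some $\delta_n\to0^+$ and all large $n$,
$$\lambda_n(z)\ge-\delta_n,\quad\forall z\in\Gamma_n(B_X).\tag{4.3}$$
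A direction $u$ is *strict* if there are a sequence $\sigma$ admissible for $u$ and a multiplier $\lambda$ of $\sigma$ such that
$$0\in V_\sigma(h)\ \text{ and }\ \lambda(B(p,h))=0\ \ \forall p\in P\quad\Longrightarrow\quad h=0.\tag{4.4}$$
The set of strict directions is denoted by $E_{\rm str}$.

Condition (4.4) says that the parameter detects every nonzero displacement that is no worse to first order.

**Lemma 4.1.** *Assume (H1). If $V_\sigma(h)\cap(-\operatorname{int}C)=\emptyset$ for all $h$, then $\sigma$ has a multiplier.*

*Proof.* Since $B_X$ is compact, for each $t>0$ the inclusion $-te\in\Gamma_n(B_X)$ holds for only finitely many $n$. Hence there are $\delta_n\to0^+$ with $-\delta_ne\notin\Gamma_n(B_X)$ for large $n$. By (H1), $\Gamma_n$ maps convex sets to convex sets for large $n$. Lemma 2.2 gives (4.3), and weak* compactness of $\Lambda$ gives a cluster point. □

**Proposition 4.1.** *Under (H1)–(H3), $E_{\rm str}\subseteq V(S)$.*

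*Proof.* Let $u$, $\sigma$, $\lambda$, $\lambda_n$, and $\delta_n$ be as in Definition 4.1, and write $w_n=(v_n,q_n)$. The bilinear forms $b_n:=\lambda_n\circ B$ lie in a finite-dimensional space and have the cluster point $b:=\lambda\circ B$. Passing to a subsequence preserves (4.3) and (4.4), so we may assume that $b_n\to b$. Write $b(p,h)=\langle p,Mh\rangle$ with $M:X\to P$ linear, and put $\theta:=1/(1+\|M\|)$.

Fix $\varepsilon\in(0,1)$. We show that, for all large $n$, there are $\hat p$ and $\hat h$ such that
$$\|\hat p\|\le\varepsilon,\qquad\|\hat h\|<\varepsilon,\qquad x_n+r_n\hat h\in S(v_n,\hat p).\tag{4.5}$$
Letting $\varepsilon\to0$ along a diagonal sequence then gives $u\in V(S)$.

*Step 1. Choice of the functional and of the parameter.* Let $\Sigma:=\{h\mid\|h\|=\varepsilon\}$. If $h\in\Sigma\cap\ker M$, then $0\notin V_\sigma(h)$ by (4.4). Hence there are an open ball $O$ about $h$ and $c>0$ such that $ce\notin\Gamma_n(O)$ for all large $n$. Indeed, otherwise we could find $n_j\to\infty$ and $h_j\to h$ with $e/j\in\Gamma_{n_j}(h_j)$.

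Cover the compact set $\Sigma\cap\ker M$ by finitely many such balls $O_1,\dots,O_m$, and let $c$ be the least of their constants. If this set is empty, take $m=0$ and $c=1$. The sets $\Gamma_n(O_i)$ are convex and stable under addition of $C$. For large $n$ they do not contain $ce$, so Lemma 2.2 gives $\mu_{n,i}\in\Lambda$ with
$$\mu_{n,i}(z)\ge c,\quad\forall z\in\Gamma_n(O_i).\tag{4.6}$$
Choose continuous functions $\chi_i:X\to\mathbb R_+$, positive exactly on $O_i$, with $\chi:=\sum_i\chi_i\le1$. Then
$$\gamma:=\min_{h\in\Sigma}\big(c\chi(h)+\theta\|Mh\|^2\big)>0.$$

Put $\eta:=\gamma/4$. Fix $\rho\in(0,\varepsilon)$ so small that $2\rho\|B\|\le\gamma/4$, that (H3) applies, and that (H1) and (H2) hold for $\|p\|\le\rho$ and $v$ near $v_0$. Note that $\gamma$ and $\rho$ do not depend on $n$. For large $n$ and $h\in B_X$, define
$$\ell_h:=(1-\rho\chi(h))\lambda_n+\rho\sum_i\chi_i(h)\mu_{n,i}\in\Lambda,\qquad\pi(h):=\rho\theta Mh.$$
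Both maps are norm continuous in $h$, and they satisfy $\|\ell_h-\lambda_n\|\le2\rho$ and $\|\pi(h)\|\le\rho$. By (4.3) and (4.6),
$$\ell_h(z)\ge-\delta_n+\rho c\chi(h),\quad\forall z\in\Gamma_n(h).\tag{4.7}$$
Since $b(\pi(h),h)=\rho\theta\|Mh\|^2$, we also have
$$\ell_h(B(\pi(h),h))\ge\rho\theta\|Mh\|^2-\rho\|b_n-b\|-2\rho^2\|B\|.\tag{4.8}$$

*Step 2. A localized problem.* The set $D:=\{h\in\varepsilon B_X\mid x_n+r_nh\in K(v_n)\}$ is compact and convex, and it contains $0$. For $h\in D$, put
$$N(h):=\{k\in D\mid\ell_h(z)<0\text{ for some }z\in F(x_n+r_nh,x_n+r_nk,v_n,\pi(h))\}.$$
Replacing $F$ by $F+C$ does not change $N$. By (H1), $N(h)$ is convex and $h\notin N(h)$. By (H2) and the continuity of $\ell_h$ and $\pi$, each set $\{h\mid k\in N(h)\}$ is open in $D$. Lemma 2.1 gives $\hat h\in D$ with $N(\hat h)=\emptyset$. Put $\hat x:=x_n+r_n\hat h$, $\hat p:=\pi(\hat h)$, and $\hat\ell:=\ell_{\hat h}$.

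*Step 3. For large $n$, one has $\|\hat h\|<\varepsilon$.* Suppose that $\hat h\in\Sigma$. For large $n$, we may apply (4.1) with $(x,y,v,p,q)=(\hat x,x_n,v_n,\hat p,q_n)$. Dividing by $r_n$, we obtain
$$\eta\rho\varepsilon e=B(\hat p,\hat h)+r_n^{-1}z_1+z_2$$
with $z_1\in F(\hat x,x_n,v_n,\hat p)$ and $z_2\in\Gamma_n(\hat h)$. Since $0\in D\setminus N(\hat h)$, we have $\hat\ell(z_1)\ge0$. Applying $\hat\ell$ and using (4.7) and (4.8) yields
$$\eta\rho\ge\rho\gamma-\delta_n-\rho\|b_n-b\|-2\rho^2\|B\|.$$
Thus $\gamma/2\le\delta_n/\rho+\|b_n-b\|$, which is false for large $n$.

*Step 4. The point $\hat x$ solves the whole problem.* We use the standard convexity argument (cf. [20]). Suppose that $z\in F(\hat x,y,v_n,\hat p)\cap(-\operatorname{int}C)$ for some $y\in K(v_n)$. Then $\hat\ell(z)<0$. By (H1),
$$tz\in F(\hat x,\hat x+t(y-\hat x),v_n,\hat p)+C,\quad\forall t\in(0,1).$$
By Step 3, $\hat h+t(y-\hat x)/r_n\in D$ for small $t>0$. This point then lies in $N(\hat h)$, a contradiction. Hence (4.5) holds. □

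**Theorem 4.1.** *Let $x_0\in S(w_0)$, and let (K) hold. Assume one of the following:*

*(a) the relaxed error bound holds;*

*(b) (H1)–(H3) hold, and $E_{\rm loc}\subseteq\operatorname{cl}(E_{\rm str}\cup\{0\})$.*

*Then $V(S)=E$ and*
$$\overline W(S)=\operatorname{cone}(S_0-x_0)\cup E.\tag{4.9}$$
*In case (b), one also has $E=E_{\rm loc}$. Under the semicontinuity assumptions of Proposition 2.1, $S_0$ may be replaced by $S(w_0)$.*

*Proof.* In case (a), Proposition 3.2 gives $V(S)=E$. In case (b), recall that $V(S)$ is closed and contains $0$. Propositions 4.1 and 3.1 give
$$E_{\rm loc}\subseteq\operatorname{cl}(E_{\rm str}\cup\{0\})\subseteq V(S)\subseteq E\subseteq E_{\rm loc}.$$
In both cases, Proposition 2.1 finishes the proof. □

**Remark 4.1.** Case (a) applies under the hypotheses of [8, Theorem 5.1]. Indeed, by Proposition 2.2, every $(w,x)\in\operatorname{gr}K$ near $(w_0,x_0)$ then has $x=x_0$, so $d(x,S(U))=0$. This uses only (K) and (2.3). The Robinson regularity, domination, ordering, proto-variational, and semi-radial-variational assumptions of [8] are therefore not needed to determine $\overline W(S)$.

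Under linear perturbations, no qualification condition remains.

**Corollary 4.1.** *Let (K) hold, let $P=X$, and let*
$$F(x,y,v,p)=F_0(x,y,v)+\langle p,y-x\rangle e,$$
*where $F_0$ is submonotone and satisfies (H1) and (H2). Then $V(S)=E=E_{\rm loc}$, and (4.9) holds.*

*Proof.* Conditions (H1) and (H2) pass from $F_0$ to $F$. Put $B(p,h):=\langle p,h\rangle e$. Using (4.2) with $\varepsilon=\eta\rho/2$ and taking $\delta\le\eta\rho/2$ small enough gives (H3). Since $\lambda(B(p,h))=\langle p,h\rangle$, implication (4.4) holds for every $\lambda\in\Lambda$. Lemma 4.1 now gives $E_{\rm loc}\subseteq E_{\rm str}$, so Theorem 4.1(b) applies. □

The next example is set-valued and nonsmooth, and it is not Robinson regular.

**Example 4.1.** Let $X=P=\mathbb R^3$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $Z_1=\mathbb R$, $K=[-1,1]^3$, and $(w_0,x_0)=(0,0)$. Let $Q$ be the segment joining $(1,0)$ and $(0,1)$. Put
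$$\phi(x,v)=(|x_1-v^2|,|x_2|)+\|x\|^2e,\qquad F_0(x,y,v)=\phi(y,v)-\phi(x,v)+\|y-x\|^2Q.$$
Corollary 4.1 applies. Testing with $y=x/2$ gives $S_0=S(w_0)=\{0\}$.

Along a subsequence of any admissible sequence, $v_n^2/r_n\to a\in[0,\infty]$, and every such $a$ occurs. Then
$$V_\sigma(h)=\big(|u_1+h_1-a|-|u_1-a|,\ |u_2+h_2|-|u_2|\big)+C,$$
where the first component is $-h_1$ if $a=\infty$. These sets all miss $-\operatorname{int}C$ exactly when $u_1=a$ or $u_2=0$. Therefore
$$\overline W(S)=\{u\in\mathbb R^3\mid u_1\ge0\text{ or }u_2=0\}.$$

For $x=(0,0,t)$, the set $F(x,K,w_0)$ lies in $-t^2e+C$ and has the weakly minimal point $(-t^2,0)$. So both $g(w_0,x)$ and the residual used in [8] are at most $t^2$, whereas $d(x,S(w_0))=|t|$. Robinson regularity thus fails.

Neither convexity nor submonotonicity can be omitted from Corollary 4.1.

**Example 4.2.** Let $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, and $x_0=0$.

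(i) Let $K=[0,1]^2$ and $F_0(x,y)=\{y_1y_2-x_1x_2\}$. This map is monotone but not convex in $y$. Its values are at least $-\|x\|^2$, so $E=\mathbb R^2_+$. The function $x_1x_2+\langle p,x\rangle$ has no minimizer in $\operatorname{int}K$, and $S_0=\{x\in K\mid x_1x_2=0\}$. Hence $\overline W(S)$ is only the boundary of $\mathbb R_+^2$.

(ii) Let $K=[-1,1]$ and $F_0(x,y)=\{|y-x+x^2|-x^2\}$. Conditions (H1) and (H2) hold. The values are at least $-x^2$, so $E=\mathbb R$. For $x\ne0$, the derivative of $F(x,\cdot,p)$ at $x$ is $1+p$. Hence $S(p)=\{-1,0\}$ for $|p|<1$, and $\overline W(S)=(-\infty,0]$.

## 5. Sensitivity Analysis of Differentiable Problems

In this section, $K(v)$ is closed and convex, and $F=\{f\}$ satisfies the following condition.

**(D)** The map $f$ is continuous, $f(x,x,w)=0$, and $f(x,\cdot,w)$ is $C$-convex and Fréchet differentiable. The derivative $\nabla_yf$ is jointly continuous. There are a linear map $A$ and a bilinear map $B$ with
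$$\nabla_yf(x_0,x_0,v_0,p)=A+B(p,\cdot)+o(\|p\|).$$

No monotonicity is assumed, and no differentiability in $x$ or $v$. For an admissible sequence $\sigma$, let $D_\sigma$ be the set of cluster points of sequences $h_n\in r_n^{-1}(K(v_n)-x_n)$.

**Lemma 5.1.** *Condition (D) implies (H1)–(H3). Moreover, $V_\sigma(h)=Ah+C$ for $h\in D_\sigma$, and $V_\sigma(h)=\emptyset$ otherwise. Every $\lambda\in\Lambda$ with $\lambda\circ A\ge0$ on $D_\sigma$ is a multiplier of $\sigma$. If $D_\sigma$ is convex, such a $\lambda$ exists if and only if $A(D_\sigma)\cap(-\operatorname{int}C)=\emptyset$.*

*Proof.* Conditions (H1) and (H2) are immediate. By the mean value inequality,
$$f(x,y,v,p)=\nabla_yf(x_0,x_0,v_0,p)(y-x)+o(\|y-x\|)$$
as $(x,y,v)\to(x_0,x_0,v_0)$, uniformly for $p$ in a compact ball. Given $\eta>0$, take $\rho$ small and then $\delta$ small. In the range of (H3), we obtain
$$\|f(x,y,v,p)+f(y,x,v,q)-B(p,y-x)\|\le\eta\rho\|y-x\|.$$
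Since $e+B_Y\subseteq C$, this gives (4.1).

The same expansion shows that $r_n^{-1}f(x_n,x_n+r_nh,w_n)\to Ah$ uniformly on bounded sets. This gives the formula for $V_\sigma$. If $\lambda\circ A\ge0$ on $D_\sigma$, the same convergence and the compactness of $B_X$ give (4.3) with $\lambda_n=\lambda$. For the last assertion, necessity is clear, and sufficiency follows from Lemma 2.2 with $Q=A(D_\sigma)+\operatorname{int}C$ and $t=0$. □

We first consider moving constraints
$$K(v)=\{x\mid\varphi_i(x,v)\le0,\ i=1,\dots,m\}.$$
Assume that each $\varphi_i(\cdot,v)$ is convex, that $\varphi_i$ and $\nabla_x\varphi_i$ are continuous, and that Slater's condition holds at $v_0$. Let $I$ be the set of indices active at $(x_0,v_0)$. Put $\varphi:=(\varphi_i)_{i\in I}$ and $G:=\nabla_x\varphi(x_0,v_0)$, with rows $G_i$. Define
$$\mathcal M:=\Big\{(\lambda,\mu)\in\Lambda\times\mathbb R^I_+\ \Big|\ \lambda\circ A+\sum_{i\in I}\mu_iG_i=0\Big\},$$
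$$\Phi_\mu(v):=\varphi(x_0,v)+\{s\in\mathbb R^I_+\mid\langle\mu,s\rangle=0\}.$$

**Theorem 5.1.** *Let (K), (D), and the above assumptions on the $\varphi_i$ hold. Suppose that, for each $(\lambda,\mu)\in\mathcal M$, the system*
$$Ah\in-C,\qquad G_ih\le0\ \text{ whenever }\mu_i>0,\qquad\lambda(B(\cdot,h))=0\tag{5.1}$$
*has only the solution $h=0$. Then*
$$\overline W(S)=\operatorname{cone}(S(w_0)-x_0)\ \cup\bigcup_{(\lambda,\mu)\in\mathcal M}\{u\mid-Gu\in V(\Phi_\mu,(v_0,0))\}.$$

*Proof.* Slater's condition makes $K$ lower semicontinuous at $v_0$, so $S_0=S(w_0)$. It also gives $d\in X$ with $G_id<0$ for all $i\in I$. Let $L$ denote the union over $\mathcal M$. By Theorem 4.1(b) and Propositions 3.1 and 4.1, it suffices to prove $E_{\rm loc}\subseteq L\subseteq E_{\rm str}$.

Inactive constraints are slack near $(x_0,v_0)$. For $r_n\to0^+$ and $v_n\to v_0$, we have
$$r_n^{-1}\varphi(x_0+r_nk,v_n)=r_n^{-1}\varphi(x_0,v_n)+Gk+o(1)\tag{5.2}$$
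uniformly for bounded $k$.

Let $u\in E_{\rm loc}$, with a corresponding sequence $\sigma$. Passing to a subsequence, assume that $s_n:=-r_n^{-1}\varphi(x_n,v_n)\to s\in[0,\infty]^I$. By (5.2), the closed set $D_\sigma$ lies between $\{h\mid Gh<s\}$ and $\{h\mid Gh\le s\}$, with componentwise inequalities. Adding small positive multiples of $d$ shows that it equals the latter set.

Lemma 5.1 gives $\lambda\in\Lambda$ with $\lambda\circ A\ge0$ on $D_\sigma$. By scaling, $\lambda\circ A\ge0$ on the cone $\{h\mid G_ih\le0\text{ whenever }s_i=0\}$. Farkas' lemma gives $\mu$ with $(\lambda,\mu)\in\mathcal M$ and $s_i=0$ whenever $\mu_i>0$. By (5.2),
$$r_n^{-1}\varphi(x_0,v_n)+s_n\to-Gu.$$
Replacing $s_{n,i}$ by $0$ whenever $\mu_i>0$ does not change this limit. Hence $u\in L$.

Now let $u\in L$. There are $(\lambda,\mu)\in\mathcal M$, $r_n\to0^+$, $v_n\to v_0$, and $s_n\ge0$ such that $\langle\mu,s_n\rangle=0$ and $r_n^{-1}\varphi(x_0,v_n)+s_n\to-Gu$. By (5.2),
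$$r_n^{-1}\varphi(x_0+r_n(u+td),v_n)=-s_n+tGd+o(1)$$
uniformly for $t\in[0,1]$. If $t_n\to0^+$ slowly enough, then $\sigma=(r_n,(v_n,0),u+t_nd)$ is admissible after finitely many terms are discarded.

Whenever $\mu_i>0$, we have $r_n^{-1}\varphi_i(x_n,v_n)\to0$, and hence $G_i\le0$ on $D_\sigma$. Thus $\lambda\circ A=-\sum_i\mu_iG_i\ge0$ on $D_\sigma$, and $\lambda$ is a multiplier. By Lemma 5.1, any $h$ satisfying the premise of (4.4) solves (5.1). Therefore $u\in E_{\rm str}$. □

Now let $K$ be a fixed compact convex set, and put $T:=T(K,x_0)$. Admissible sequences exist exactly for $u\in T$, and for these $D_\sigma=T-u$. By Lemma 5.1,
$$E_{\rm loc}=\{u\in T\mid\exists\lambda\in\Lambda,\ \lambda\circ A\ge0\text{ on }T,\ \lambda(Au)=0\}.\tag{5.3}$$
The next result shows that strictness is the exact first-order condition when $T$ is polyhedral and the parameter acts along $e$.

**Theorem 5.2.** *Let $K$ be a compact convex set not contained in a line, and let $T$ be polyhedral. Let $A:X\to Y$ and $M:X\to P$ be linear, with $A(T)\cap(-\operatorname{int}C)=\emptyset$. Let $\mathcal F$ be the class of maps $f$ satisfying (D) with this $A$ and with $B(p,h)=\langle p,Mh\rangle e$. For $u\in E_{\rm loc}\setminus\{0\}$, the following are equivalent:*

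*(i) $u\in\overline W(S)$ for every $f\in\mathcal F$;*

*(ii) $h=0$ is the only vector with $u+h\in T$, $Ah\in-C$, and $Mh=0$.*

*Consequently, $\overline W(S)=\operatorname{cone}(S(w_0)-x_0)\cup E_{\rm loc}$ for every $f\in\mathcal F$ if and only if (ii) holds for every $u\in E_{\rm loc}\setminus\{0\}$.*

*Proof.* For $f\in\mathcal F$, convexity gives $f(x_0,y,w_0)\in A(y-x_0)+C$, so $x_0\in S(w_0)$. Also $S_0=S(w_0)$ by Proposition 2.1. If (ii) holds, then $u$ is strict by Lemma 5.1, and Proposition 4.1 gives (i). Once the converse is proved, the last assertion follows from Theorem 4.1.

Suppose that some $h\ne0$ violates (ii). After a translation and a rescaling of $(u,h)$, we may assume that $x_0=0$ and $\|u\|=1$.

*Step 1. Construction of $f$.* There are $a\in X$ and $y^*\in K$ with
$$\langle a,u\rangle=0,\qquad\langle a,h\rangle\ge0,\qquad\langle a,y^*\rangle>0.$$
Indeed, if $h\notin\mathbb Ru$, let $a$ be the component of $h$ orthogonal to $u$. Then $y^*$ exists because $\langle a,u+h\rangle>0$ and $u+h\in\operatorname{cl\,cone}K$. If $h\in\mathbb Ru$, choose $y^*\in K\setminus\mathbb Ru$, and let $a$ be its component orthogonal to $u$.

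For $t>0$, put
$$\omega(t):=\max\{t^{-1}d(tk,K)\mid k\in T,\ \|k\|\le1+\|h\|\}.$$
This function is continuous. It tends to $0$ as $t\to0^+$, because the functions $k\mapsto t^{-1}d(tk,K)$ are $1$-Lipschitz and tend to $0$ pointwise on $T$. Put $\beta(t):=t+\sqrt{\omega(t)}$ and $\beta(0):=0$. For $\kappa\ge0$, define
$$\psi(x):=\beta(\|x\|)h+\kappa\|x\|^2a,$$
$$f(x,y,v,p):=A(y-x)+\big(\langle p,M(y-x)\rangle-\langle\psi(x),y-x\rangle\big)e.$$
Since $\psi$ is continuous and $\psi(0)=0$, we have $f\in\mathcal F$.

*Step 2. For every $\kappa$, one has $u\notin V(S)$.* Otherwise $x_n=r_nu_n\in S(w_n)$ with $r_n\to0^+$ and $(w_n,u_n)\to(w_0,u)$. We may assume $\|u_n\|=1$.

We claim that $u_n+h/2\in T$ for large $n$. Consider one of the finitely many inequalities $\langle\xi,\cdot\rangle\le0$ defining $T$. If $\langle\xi,u\rangle=0$, then $\langle\xi,h\rangle\le0$, and $\langle\xi,u_n\rangle\le0$ because $u_n\in T$. If $\langle\xi,u\rangle<0$, then $\langle\xi,u+h/2\rangle<0$, and this persists with $u_n$ in place of $u$. The claim follows.

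Hence there are $y_n\in K$ with $y_n-x_n=r_n(h/2+k_n)$ and $\|k_n\|\le\omega(r_n)$. Both $\omega(r_n)$ and $r_n^2$ are $o(\beta(r_n))$, and $Mh=0$. Therefore
$$r_n^{-1}f(x_n,y_n,w_n)=\tfrac12Ah-\tfrac12\beta(r_n)\|h\|^2e+o(\beta(r_n)).$$
Since $Ah\in-C$, this vector lies in $-\operatorname{int}C$ for large $n$, a contradiction.

*Step 3. For large $\kappa$, one has $u\notin\operatorname{cone}S(w_0)$.* Write $\{t\ge0\mid tu\in K\}=[0,\bar t]$. If $\bar t=0$, there is nothing to prove. Otherwise, the term of $f(\bar tu,y^*,w_0)$ involving $\kappa$ is $-\kappa\bar t^{\,2}\langle a,y^*\rangle e$. So $\bar tu\notin S(w_0)$ for large $\kappa$.

For $0<t<\bar t$, the closed convex cone $T(K,tu)$ contains $\pm u$ and $K-tu$. It therefore contains $T$, and hence $h=(u+h)-u$. Moreover,
$$Ah-\langle\psi(tu),h\rangle e\in-\operatorname{int}C.$$
Since $f(tu,y,w_0)$ is linear in $y-tu$, it follows that $tu\notin S(w_0)$.

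Steps 2 and 3, together with (2.1), show that $u\notin\overline W(S)$ for large $\kappa$. Thus (i) fails. □

The last example shows that far fewer perturbations than in Corollary 4.1 may suffice.

**Example 5.1.** Let $X=Y=\mathbb R^d$ with $d\ge2$, $C=\mathbb R^d_+$, $e=(1,\dots,1)$, $K=[0,1]^d$, $x_0=0$, and
$$f(x,y,p)=y-x+\Big(\|y\|^2-\|x\|^2+p\sum_i(y_i-x_i)\Big)e.$$
Here $A$ is the identity and $S(0)=\{0\}$. By (5.3), $E_{\rm loc}$ is the boundary of $\mathbb R_+^d$.

If $P=\{0\}$, then $h=-u$ violates (ii), and indeed $\overline W(S)=\{0\}$. If $P=\mathbb R$, then $Mh=\sum_ih_i$ and (ii) holds. So $\overline W(S)$ is the whole boundary of $\mathbb R^d_+$, although there is only one scalar parameter.

## 6. Concluding Remarks

Formula (4.9) determines the variational set of type 2 under a relaxed error bound, which for bifunctions with nonempty values covers the setting of [8, Theorem 5.1]. For convex submonotone problems, it holds without an error bound when strict directions are dense, and in particular under linear perturbations. We proved that strictness is necessary only in the setting of Theorem 5.2. Finding the exact condition for nonpolyhedral tangent cones, or for a general bilinear map $B$, is not addressed here.

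## References

[1] P.Q. Khanh, N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, J. Optim. Theory Appl. 139 (2008), 47-65.

[2] N.L.H. Anh, P.Q. Khanh, L.T. Tung, Variational sets: calculus and applications to nonsmooth vector optimization, Nonlinear Anal. 74 (2011), 2358-2379.

[3] N.L.H. Anh, P.Q. Khanh, Variational sets of perturbation maps and applications to sensitivity analysis for constrained vector optimization, J. Optim. Theory Appl. 158 (2013), 363-384.

[4] S.J. Li, M.H. Li, Sensitivity analysis of parametric weak vector equilibrium problems, J. Math. Anal. Appl. 380 (2011), 354-362.

[5] X. Deng, W. Zhao, S-derivative of perturbed mapping and solution mapping for parametric vector equilibrium problems, J. Inequal. Appl. 2021 (2021), 127.

[6] N.L.H. Anh, On sensitivity analysis of parametric set-valued equilibrium problems under the weak efficiency, Positivity 23 (2019), 139-159.

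[7] N.L.H. Anh, Second-order sensitivity analysis for parametric equilibrium problems in set-valued optimization, RAIRO Oper. Res. 53 (2019), 1245-1260.

[8] Q. Wang, M. Lv, C. Fan, J.-C. Yao, Y. Zhai, Variational sets and applications to sensitivity analysis, J. Nonlinear Var. Anal. 9 (2025), 111-131.

[9] S.M. Robinson, Stability theory for systems of inequalities, part II. Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976), 497-513.

[10] A. Uderzo, First-order approximation of strong vector equilibria with application to nondifferentiable constrained optimization, arXiv:2301.11071, 2023.

[11] Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781, 2026.

[12] N.X.D. Bao, T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

[13] A. Brøndsted, R.T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605-611.

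[14] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, SIAM J. Optim. 24 (2014), 898-931.

[15] D. Drusvyatskiy, A.S. Lewis, Optimality, identifiability, and sensitivity, Math. Program. 147 (2014), 467-498; arXiv:1207.6628.

[16] A.L. Dontchev, R.T. Rockafellar, Ample parameterization of variational inclusions, SIAM J. Optim. 12 (2001), 170-187.

[17] D.T. Luc, M. Soleimani-damaneh, M. Zamani, Semi-differentiability of the marginal mapping in vector optimization, SIAM J. Optim. 28 (2018), 1255-1281.

[18] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968), 283-301.

[19] J.E. Spingarn, Submonotone subdifferentials of Lipschitz functions, Trans. Amer. Math. Soc. 264 (1981), 77-89.

[20] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.
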